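# One Announcement Is Almost Enough: Private and Dynamic Information Design for Hybrid Work

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who steers workplace occupancy under infection risk can do more than make one public announcement. She can message workers privately, revise her messages daily, and ask workers how much they value the office. We determine what these tools are worth over $T$ days in the hybrid-work model of Shah, Amin and Jaillet. We assume that the risk is fixed, daily occupancy is published, workers remember what they see, and the costs and the distribution of values are regular.

For every Lipschitz preference over occupancy and risk, private messages that do not depend on a worker's value or behavior gain at most a constant **in total** over the best single announcement. The constant depends on neither the horizon nor the prior. For target ranges of occupancy, under an atomless prior and a boundary condition, the gain stays bounded even when messages respond to reports and attendance.

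The assumptions matter. The gain can have order $T$ if occupancy is hidden, order $\sqrt T$ if the planner knows workers' values, and order at least $\log T$ if workers forget. When the risk changes and preferences are smooth, we bound the gain over daily public announcements in terms of the total movement of the risk.

## 1 Introduction

### 1.1 Motivation and Focus

Information about infection risk lets an employer influence attendance without imposing rules. Shah, Amin and Jaillet (2023), henceforth SAJ, study how to use it. Their workers have private values for in-person work and face a cost that rises with risk and crowding. Their planner makes one public announcement, and they show how to choose it.

A real planner has more options. She can tell different workers different things, and in congestion games this can strictly beat every public signal (Das, Kamenica and Mirka, 2017). She also faces the same workforce every day. She can therefore release information slowly, send fresh private messages, or reward obedient workers with better information. If these options were valuable, the optimal public announcement would be a poor guide to policy.

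We ask: *How much does a planner lose, over a long horizon, by restricting herself to a single public announcement?*

### 1.2 Our setting and main contributions

We repeat the game of SAJ for $T$ days and publish each day's occupancy that evening. The *gain* of a mechanism is the planner's total expected utility minus $T$ times the value of the best single announcement. Under the regularity conditions of Assumption 1, we prove the following for a fixed risk and agents with perfect recall.

- **Set-based preferences (Theorem 1).** Suppose the planner counts the days on which occupancy lies in a target set. With an atomless prior and a boundary condition on the set, the gain is bounded independently of $T$. Messages may be private and may depend on each worker's reports and attendance.
- **State-dependent preferences (Theorem 2).** Suppose messages do not depend on a worker's value or behavior. For every prior and every $L$-Lipschitz preference, the gain is at most $KL$. The constant $K$ depends only on the costs, the value distribution and the maximal risk.
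- **Known values (Theorem 3).** If messages may depend on a worker's true value, the worst-case gain for Lipschitz preferences has order exactly $\sqrt T$.

Thus, in the settings of Theorems 1 and 2, the static problem of SAJ determines the value of a much larger dynamic problem up to $O(1/T)$ per day. Proposition 2 gives a version for changing risk.

The reason is that private messages can move occupancy away from its publicly expected level only by making occupancy informative. The public can learn only a bounded amount. A standard martingale argument turns this into a bound of order $\sqrt T$, and Theorem 3 shows that this argument alone can do no better.

To reach a constant, we show that the *predictable* part of the movement is of second order. For Lipschitz preferences this is still insufficient, because a planner can exploit rare, large leaks. Workers' memory limits such leaks. We capture this with an entropy bound and an $L^\alpha$ estimate for some $\alpha<2$.

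### 1.3 Related Work

SAJ and de Véricourt, Gurkan and Wang (2021) study one-shot public disclosure of epidemic risk, building on Kamenica and Gentzkow (2011). Private signals in congested systems are studied by Das, Kamenica and Mirka (2017), Yang, Iyer and Frazier (2019), and Koessler, Scarsini and Tomala (2021). Zhu and Savla (2022) repeat a routing game with independently redrawn states. Meigs et al. (2020) study recommendations to finitely many drivers under a Markov state. We know of no earlier horizon-independent bound on the advantage of private signals.

Other equivalences between private and public communication arise for different reasons. Kolotilin et al. (2017) show that screening does not help with a single receiver who has two actions and linear payoffs. Kuwahara, Mikami and Yamamoto (2026) let a designer who knows the types of finitely many players use them as encryption keys in a public message. Our benchmark announcement depends only on the risk and on independent randomization.

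The idea that a commonly known aggregate forces agreement is due to McKelvey and Page (1986) and Nielsen et al. (1990). Lemma 1(a) is a quantitative form of their covariance argument. The $\sqrt T$ bound on the variation of beliefs is classical (Mertens and Zamir, 1977).

We use the price functions of Dworczak and Martini (2019) and Dworczak and Kolotilin (2024), and multipliers as in Kolotilin, Corrao and Wolitzky (2025). Our smoothing of these multipliers is related to the duality for distance from calibration in Błasiok et al. (2023). Extending an $L^2$ estimate to nearby exponents by interpolation is a device of Meyers (1963).

## 2 Model and Problem Formulation

### 2.1 Agents and Information Environment

A unit mass of agents chooses between remote and in-person work on days $t=1,\dots,T$. The state $\theta\in[0,M]$ has prior $F$. Each agent has a fixed private value $v\sim G$, independent of $\theta$. If the remote mass is $y$, remote work pays $0$ and in-person work pays $v-\beta(y;\theta)$, where

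$$\beta(y;\theta)=\theta c_1(y)+c_2(y).$$

As in SAJ, $c_1$ is strictly decreasing, $c_2$ is nonincreasing, and $c_1(1)=c_2(1)=0$.

**Assumption 1.** The functions $c_1,c_2$ have Lipschitz derivatives. The distribution $G$ on $\mathbb R_+$ is atomless. For some $\bar v>0$ with $\beta(G(\bar v);M)<\bar v$, it has a positive Lipschitz density $g$ on $[0,\bar v]$.

Uniform distributions on $[0,\bar v]$ and exponential distributions qualify. We maintain Assumption 1 throughout. The letter $K$ denotes a constant depending only on $(G,c_1,c_2,M)$, which may change between occurrences. We write $O(\xi)$ for a quantity of absolute value at most $K\xi$.

The remote mass $Y_t$ is published at the end of day $t$. Agents observe only their values, their messages and these figures. They have perfect recall and maximize their expected total payoff.

The planner commits to a mechanism that sends each agent a private message every morning. Messages may depend on $\theta$, on the public history, on earlier messages, and on common and individual randomization.

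**Definition 1.** A mechanism is

- *signaling* if an agent's messages depend on neither her value nor her behavior;
- *screening* if they may also depend on her past actions and on reports she sends;
- *targeted* if they may in addition depend on her true value.

Each class contains the preceding one. Our upper bounds hold in every Bayes–Nash equilibrium.

Let $\mathcal A$ be the $\sigma$-field generated by $\theta$ and the common randomization. Let $r_t(v)\in\{0,1\}$ indicate that a randomly drawn agent would work remotely on day $t$ if her value were $v$. As usual in continuum models,

$$Y_t=\int \mathbb E[r_t(v)\mid\mathcal A]\,dG(v).$$

Write $\beta_t=\beta(Y_t;\theta)$, $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

In a signaling mechanism, let $\mathcal S_t$ be generated by the agent's messages through day $t$ and by $\mathcal F_{t-1}$. Her actions do not affect what she learns, so she is remote exactly when $v<X_t$, where

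$$X_t=\mathbb E[\beta_t\mid\mathcal S_t],\qquad Y_t=\mathbb E[G(X_t)\mid\mathcal A].\tag{1}$$

With $\mathcal S_t^+=\mathcal S_t\vee\sigma(Y_t)$, publication and recall give $\mathcal F_t\subset\mathcal S_t^+\subset\mathcal S_{t+1}$.

### 2.2 Equilibrium characterization

Suppose all agents share a belief with mean $\mu$. The equilibrium cutoff $x(\mu)$ is the unique solution of $x=\beta(G(x);\mu)$, and the remote mass is $m(\mu)=G(x(\mu))$. Assumption 1 gives $x(M)<\bar v$, so $c_1(m(M))>0$.

The inverse of $x(\cdot)$ is $x\mapsto (x-c_2(G(x)))/c_1(G(x))$. Hence $m^{-1}$ has a Lipschitz derivative with values in $[1/K,K]$. Let $\psi$ be its extension to $[0,1]$ by tangent lines.

We compare each day with the equilibrium that yesterday's public information would produce. Define

$$\mu_t=\mathbb E_t\theta,\quad \Delta_t=\mu_t-\mu_{t-1},\quad x_t=x(\mu_{t-1}),\quad y_t=m(\mu_{t-1}),\quad Z_t=Y_t-y_t.$$

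Since $(\mu_t)$ is a martingale, $\sum_t\mathbb E\Delta_t^2\le M^2$.

**Lemma 1.**

(a) In every targeted mechanism, $\sum_t\mathbb E Z_t^2\le K$.

(b) In every screening mechanism, $\left|\sum_t\mathbb E[\varphi(\mu_{t-1})Z_t]\right|\le KL$ for every $L$-Lipschitz $\varphi$ with $|\varphi|\le L$.

(c) In every signaling mechanism,
$$\mathbb E_{t-1}\big[(X_t-x_t)^2+Z_t^2\big]+|\mathbb E_{t-1}Z_t|\le K\,\mathbb E_{t-1}\Delta_t^2.$$

Part (a) holds because agents can ignore their messages. Part (b) holds because they can imitate one another. All omitted proofs are in the Appendix.

### 2.3 Planner preferences and information design problem

The planner receives $h(Y_t;\theta)$ on day $t$. The value of the static problem of SAJ is

$$V^*_{F,h}=\sup_s\ \mathbb E\,h\big(m(\mathbb E[\theta\mid s]);\theta\big),$$

where $s$ ranges over public signals about $\theta$. If she announces $s$ on the first morning and then stays silent, the same outcome recurs daily. We therefore study

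$$\operatorname{Gain}_T=\sum_{t=1}^T\mathbb E\,h(Y_t;\theta)-T\,V^*_{F,h}.$$

## 3 State-Independent, Set-Based Preferences

Let $h(y;\theta)=\mathbb I\{y\in\mathcal Y\}$, where $\mathcal Y\subset[0,1]$ is a finite union of disjoint closed intervals. The gain is then the expected number of additional days on target.

**Theorem 1.** Let $F$ be atomless, with $0$ and $M$ in its support. Suppose no interval of $\mathcal Y$ has right endpoint $m(0)$ or left endpoint $m(M)$. Then there is a constant $K'$, independent of $T$, such that every screening mechanism satisfies

$$\sum_{t=1}^T\mathbb P(Y_t\in\mathcal Y)\le T\,V^*_{F,h}+K'.$$

The value $V^*_{F,h}$ is attained either by announcing which of at most three intervals contains $\theta$, or by a two-signal announcement that is always on target.

The constant $K'$ may depend on $F$ and $\mathcal Y$. The boundary condition excludes target intervals that touch the range of public equilibria only at one of its ends.

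The static description is a simple case of known duality (Dworczak and Martini, 2019). The new content is that surveys, rewards for attendance and private messages together add only a bounded number of days. The proof replaces the indicator by a smooth majorant that has the same static value, and then applies Lemma 1(a,b).

## 4 State-dependent Preferences

### 4.1 A constant bound on the gain

Our main result covers the Lipschitz preferences for which SAJ compute approximately optimal announcements.

**Theorem 2.** There is a constant $K=K(G,c_1,c_2,M)$ with the following property. For every horizon $T$, every prior $F$, every $h$ that is $L$-Lipschitz in each argument, and every signaling mechanism,

$$\operatorname{Gain}_T\le KL.$$

In particular, an $\epsilon$-optimal static announcement is $(\epsilon+KL/T)$-optimal per day among all signaling mechanisms. One announcement can also imitate a given mechanism for all preferences at once.

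**Corollary 1.** For every signaling mechanism, the time-averaged law of $(Y_t,\theta)$ is within Wasserstein distance $K/T$ of the law induced by some single announcement.

*Proof.* Let $\bar Q$ be the averaged law and $\mathcal C$ the convex set of laws induced by announcements. Theorem 2 gives $\sup_h\inf_{Q\in\mathcal C}\int h\,d(\bar Q-Q)\le K/T$, where $h$ ranges over the $1$-Lipschitz functions vanishing at the origin. That set is compact and convex. Sion's minimax theorem exchanges the supremum and infimum, and Kantorovich–Rubinstein duality completes the proof, after enlarging $K$. ∎

Two variants follow directly.

- With nonincreasing daily weights $w_t\ge0$, the weighted gain is at most $KLw_1$. Apply Theorem 2 to every initial segment and sum by parts.
- If $Y_t$ is first seen on day $t+d$, the gain is at most $KLd$. Apply Theorem 2 to each residue class modulo $d$, treating the other published figures as messages.

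### 4.2 Prices and the spread of beliefs

For a belief $\pi$ with distribution function $\Pi$ and mean $\mu_\pi$, define its *spread*

$$D(\pi)=\int_0^M\min\{\Pi(x),1-\Pi(x)\}\,dx.$$

It satisfies $D(\pi)\le\int|\theta-c|\,d\pi$ for every $c\in[0,M]$. In particular, $D(\pi)\le\mu_\pi\le M-D(\pi)$.

Put $u(a,\theta)=h(\psi^{-1}(a);\theta)$ for $a\in\psi([0,1])$. A public belief $\pi$ then yields $\int u(\mu_\pi,\theta)\,d\pi$. The next lemma bounds the benefit of getting agents to act as if the mean were $a$ rather than $\mu_\pi$.

**Lemma 2.** Let $u$ be $1$-Lipschitz in each argument. There are a continuous function $p$ with $\int p\,dF=V^*_{F,h}$ and functions $q_\delta:[0,M]\to[-3,3]$, $\delta>0$, such that:

(a) $\int (u(\mu_\pi,\theta)-p(\theta))\,d\pi\le0$ for every belief $\pi$;

(b) $q_\delta(a)$ is jointly continuous in $(\delta,a)$ and $(4/\delta)$-Lipschitz in $a$;

(c) whenever $D(\pi)\ge2\delta$ and $a\in[0,M]$,
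$$\int (u(a,\theta)-p(\theta))\,d\pi\le q_\delta(a)(a-\mu_\pi).$$

The multiplier becomes less regular as beliefs concentrate. So we must measure each day's movement relative to the remaining spread.

Let $\pi_t$ be the law of $\theta$ given $\mathcal F_t$, and put $D_t=D(\pi_t)$. Let $W_t$ be the Wasserstein distance between $\pi_{t-1}$ and $\pi_t$, which is the $L^1$ distance between their distribution functions. Define

$$H_\delta(z)=\frac{z^2}{\delta+|z|}\quad(\delta>0),\qquad H_0(z)=|z|.$$

**Proposition 1.** In every signaling mechanism,

$$\sum_t\mathbb E\big[H_{D_{t-1}}(Z_t)+H_{D_{t-1}}(W_t)\big]\le K.$$

This is the main estimate, and it is the only step that uses agents' memory of their private messages.

### 4.3 Changing risk

Now let the state follow an arbitrary exogenous process $\theta_t\in[0,M]$. The planner learns $\theta_t$ on the morning of day $t$, and $\mathcal A$ includes the whole process. The appropriate benchmark is a sequence of public announcements.

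**Proposition 2.** Suppose $\partial_yh$ is bounded by $L$ and is $L$-Lipschitz in each argument. For every signaling mechanism, there is a sequence of public announcements whose total expected utility is lower by at most

$$KL\Big(1+\sum_{t<T}\mathbb E|\theta_{t+1}-\theta_t|\Big).$$

## 5 Examples and Lower Bounds

Take $G$ uniform on $[0,1]$, $c_1(y)=1-y$ and $c_2=0$, so that $m(\mu)=\mu/(1+\mu)$.

**Example 1.** Let $M=1$, let $\theta\in\{0,1\}$ with equal probabilities, and let $h(y)=\max\{0,1-y/(1-y)\}$. Since $h(m(\mu))=1-\mu$, every announcement is worth $1/2$.

On day 1, reveal $\theta$ to a random half of the agents. The uninformed use cutoff $2/7$. The informed use cutoff $0$ in state $0$ and $4/7$ in state $1$. The remote masses are $1/7$ and $3/7$, which verifies (1), and the planner receives $13/24$.

Occupancy now reveals $\theta$, so $\operatorname{Gain}_T=1/24$ for every $T$. The order of the bound in Theorem 2 is therefore optimal. If occupancy were never published, the first day's outcome would recur and the gain would be $T/24$.

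**Theorem 3.** For every prior and every $h$ that is $L$-Lipschitz in $y$, every targeted mechanism has $\operatorname{Gain}_T\le KL\sqrt T$. In the environment of Example 1, for every $T$, some targeted mechanism has $\operatorname{Gain}_T\ge\sqrt T/24$.

Finally, the constant bound fails without memory.

**Proposition 3.** Suppose agents see the whole occupancy record but remember only the current day's message. With $M=2$, there are a prior, a Lipschitz preference and a constant $c>0$ for which signaling achieves $\operatorname{Gain}_T\ge c\log T$ for all $T$.

## 6 Concluding Remarks

In this model, publishing occupancy removes all but a bounded part of the advantage of private signaling about a fixed risk. This supports the study of simple public announcements. It also shows where a larger advantage can come from: hidden occupancy, knowledge of individual values, forgetful agents, or frequent changes in risk.

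We have not optimized the constants, which may be large. For screening mechanisms with general Lipschitz preferences, we prove only that the worst-case gain lies between a constant and order $\sqrt T$. Its exact order remains open.

## A Appendix

### A.1 Proofs for Sec. 2

#### Proof of Lemma 1

**Preliminaries.** Since $x_t\le x(M)<\bar v$, for all $x\ge0$ we have

$$G(x)-y_t=O(|x-x_t|),\qquad G(x)-y_t=g(x_t)(x-x_t)+O((x-x_t)^2).\tag{2}$$

Also,

$$\mathbb E_t\beta_t-x_t=c_1(Y_t)\Delta_t+\beta(Y_t;\mu_{t-1})-\beta(y_t;\mu_{t-1}).\tag{3}$$

Define
$$b_t=\mathbb E_{t-1}\beta_t,\qquad \kappa(\mu)=-g(x(\mu))\,\partial_y\beta(m(\mu);\mu),\qquad \kappa_t=\kappa(\mu_{t-1}).$$
The function $\kappa$ is Lipschitz with values in $[0,K]$. Expanding (3) and using $\mathbb E_{t-1}\Delta_t=0$ gives

$$\begin{aligned}g(x_t)(b_t-x_t)&=-\kappa_t\mathbb E_{t-1}Z_t+O(\mathbb E_{t-1}[Z_t^2+\Delta_t^2]),\\ (b_t-x_t)^2&=O(\mathbb E_{t-1}[Z_t^2+\Delta_t^2]).\end{aligned}\tag{4}$$

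**(a)** Define

$$R_t(v)=(r_t(v)-\mathbb I\{v<x_t\})(\beta_t-v),$$
$$\Lambda_t=\int\mathbb E\big[|r_t(v)-\mathbb I\{v<x_t\}|\,\big|\,\mathcal A\big]\,|v-x_t|\,dG(v).$$

Types above $\beta(0;M)$ never work remotely, so all integrals are finite. Writing $\beta_t-v=(\beta_t-x_t)+(x_t-v)$ gives

$$\int\mathbb E[R_t(v)\mid\mathcal A]\,dG=Z_t(\beta_t-x_t)-\Lambda_t.$$

At least a mass $|Z_t|$ of agents departs from the cutoff rule $x_t$. By (2), at most a mass $Kd$ has values within $d$ of $x_t$. Taking $d=|Z_t|/(2K)$ shows that $\Lambda_t\ge Z_t^2/K$, after enlarging $K$.

Since $\beta$ decreases in $y$, (3) gives $Z_t(\mathbb E_t\beta_t-x_t)\le K|Z_t\Delta_t|$. Young's inequality now yields

$$\int\mathbb E_{t-1}R_t(v)\,dG\le\mathbb E_{t-1}\big[K\Delta_t^2-\Lambda_t/2\big].\tag{5}$$

Every agent can use the public cutoffs $x_t$, so $\sum_t\mathbb ER_t(v)\ge0$. Summing (5) gives

$$\sum_t\mathbb E[\Lambda_t+Z_t^2]\le K,\qquad \int\sum_t\mathbb ER_t(v)\,dG\le K.\tag{6}$$

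**(b)** Let

$$U(v)=\sum_t\mathbb E[r_t(v)(\beta_t-v)],\qquad \rho(v)=U(v)-\sum_t\mathbb E(b_t-v)_+.$$

The subtracted term is the best payoff attainable from public information alone. Thus $0\le\rho(v)\le\sum_t\mathbb ER_t(v)$, and (6) gives $\int_0^{\bar v}\rho\,dv\le K$. Moreover, $\rho(0)=0$ because $\beta_t\ge0$.

Each type can imitate any other, so $U(v)\ge U(v')-(v-v')\sum_t\mathbb Er_t(v')$. Hence $U$ is convex and Lipschitz, and almost everywhere

$$\rho'(v)=-\sum_t\mathbb E[r_t(v)-\mathbb I\{v<b_t\}].$$

Set $w(x(\mu))=\varphi(\mu)/(1+\kappa(\mu))$. Extend $w$ to a $KL$-Lipschitz function on $\mathbb R_+$ that is bounded by $KL$ and vanishes on $[\bar v,\infty)$. Integration by parts gives

$$\sum_t\mathbb E\int w(v)\big(r_t(v)-\mathbb I\{v<b_t\}\big)\,dG=\int_0^{\bar v}(wg)'\rho\,dv=O(L).$$

Replacing $w(v)$ by $w(x_t)$ changes the left side by at most $KL\sum_t\mathbb E[\Lambda_t+(b_t-x_t)^2]$. This is $O(L)$ by (4) and (6). Therefore

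$$\sum_t\mathbb E\big[w(x_t)(Y_t-G(b_t))\big]=O(L).$$

By (2) and (4),

$$\mathbb E_{t-1}Y_t-G(b_t)=(1+\kappa_t)\mathbb E_{t-1}Z_t+O(\mathbb E_{t-1}[Z_t^2+\Delta_t^2]).$$

Substituting and using (6) proves (b).

**(c)** Agents now optimize each day separately, so $\mathbb E_{t-1}R_t(v)\ge0$. By (5), $\mathbb E_{t-1}\Lambda_t\le K\mathbb E_{t-1}\Delta_t^2$. Since $X_t$ is bounded and $g$ is bounded below on $[0,\bar v]$,

$$\mathbb E_{t-1}\Lambda_t=\mathbb E_{t-1}\int_{x_t}^{X_t}(v-x_t)\,dG\ge\mathbb E_{t-1}(X_t-x_t)^2/K.$$

Together with $\Lambda_t\ge Z_t^2/K$, this gives both quadratic bounds.

Finally, (1), (2) and $\mathbb E_{t-1}X_t=b_t$ imply

$$\mathbb E_{t-1}Z_t=g(x_t)(b_t-x_t)+O(\mathbb E_{t-1}\Delta_t^2).$$

By (4), $(1+\kappa_t)\mathbb E_{t-1}Z_t=O(\mathbb E_{t-1}\Delta_t^2)$. ∎

### A.2 Proofs for Sec. 3

#### Proof of Theorem 1

If $\mu_0\in\psi(\mathcal Y)$, silence is always on target. Otherwise, let $a_-<\mu_0<a_+$ be the nearest points of $\psi(\mathcal Y)$ on each side, taken to be infinite if absent. The boundary condition gives $a_-\ne0$ and $a_+\ne M$.

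If $a_->0$, choose $s_-\in(a_-,M)$ with $\mathbb E[\theta\mid\theta<s_-]=a_-$. Otherwise put $s_-=0$. If $a_+<M$, choose $s_+\in(0,a_+)$ with $\mathbb E[\theta\mid\theta>s_+]=a_+$. Otherwise put $s_+=M$. These choices exist by continuity.

**Case $s_->s_+$.** Announcing whether $\theta<s_-$ gives one posterior mean equal to $a_-$ and another that is at least $a_+$. Sending the high signal with a suitable probability also when $\theta<s_-$ lowers the second mean to $a_+$. This announcement is always on target, and the theorem follows.

**Case $s_-\le s_+$.** Define

$$p(a)=\frac{(s_--a)_+}{s_--a_-}+\frac{(a-s_+)_+}{a_+-s_+},$$

omitting any term with an infinite denominator. Then $\mathbb Ep(\theta)=F(s_-)+1-F(s_+)$. Announcing the interval cut out by $s_-$ and $s_+$ achieves at least this value.

Since $p$ is convex and dominates the indicator of $\psi(\mathcal Y)$, Jensen's inequality shows that no announcement achieves more. Thus $V^*_{F,h}=\mathbb Ep(\theta)$.

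Let $\zeta(z)$ equal $0$ for $z\le0$, equal $z^2(2-z)$ on $[0,1]$, and equal $z$ for $z\ge1$. With the same convention on omitted terms, put

$$f(a)=\zeta\Big(\frac{s_--a}{s_--a_-}\Big)+\zeta\Big(\frac{a-s_+}{a_+-s_+}\Big).$$

Then $f$ has a Lipschitz derivative and $\mathbb I\{a\in\psi(\mathcal Y)\}\le f(a)\le p(a)$. Taylor's formula for $f\circ\psi$ gives

$$\mathbb I\{Y_t\in\mathcal Y\}\le p(\mu_{t-1})+\varphi(\mu_{t-1})Z_t+K'Z_t^2,$$

where $\varphi(\mu)=f'(\mu)\psi'(m(\mu))$ is bounded and Lipschitz. Now sum over $t$, use $\mathbb Ep(\mu_{t-1})\le\mathbb Ep(\theta)$, and apply Lemma 1(a,b). ∎

### A.3 Proofs for Sec. 4

#### Proof of Lemma 2

Write $V^*(\pi)$ for the static value under prior $\pi$. It is concave, because the planner can disclose the component of a mixture.

It is also $2$-Lipschitz in the Wasserstein distance $d_W$. To see this, couple $\theta$ and $\theta'$ optimally. A signal about $\theta'$ is then also a signal about $\theta$, and the two posterior means differ in $L^1$ by at most $\mathbb E|\theta-\theta'|$.

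Let $p_0$ range over the compact convex set of $2$-Lipschitz functions vanishing at $0$. Sion's minimax theorem and Kantorovich–Rubinstein duality give

$$\min_{p_0}\max_\pi\Big[V^*(\pi)+\int p_0\,d(F-\pi)\Big]=\max_\pi\big[V^*(\pi)-2d_W(\pi,F)\big]=V^*(F).$$

Adding a constant to a minimizer gives a $2$-Lipschitz $p$ with $\int p\,dF=V^*(F)$ and $\int p\,d\pi\ge V^*(\pi)$ for all $\pi$. This proves (a).

For $a\in[0,M]$, the concave envelope of $\theta\mapsto u(a,\theta)-p(\theta)$ is $3$-Lipschitz. By (a), it is nonpositive at $a$. A supergradient therefore gives $q(a)\in[-3,3]$ with $u(a,\theta)-p(\theta)\le q(a)(a-\theta)$ for all $\theta$. It follows that, for all $a,b,\theta\in[0,M]$,

$$u(a,\theta)-p(\theta)\le q(b)(a-\theta)+4|a-b|.\tag{7}$$

Define $q_\delta(a)=\sup_b\,[q(b)-4|a-b|/\delta]$. This satisfies (b), and $q\le q_\delta\le3$.

If $a\ge\mu_\pi$, then (c) follows from (7) with $b=a$. If $a<\mu_\pi$, put $e=\int(\theta-a)_+\,d\pi$. Then $e\ge\mu_\pi-a$, and

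$$e\ge\tfrac12\int|\theta-\mu_\pi|\,d\pi\ge D(\pi)/2\ge\delta.$$

Let $\lambda=(\mu_\pi-a)/e\in(0,1]$. For $\theta\le a$, use (7) with $b=a$. For $\theta>a$, average that bound and (7) for a general $b$, with weights $1-\lambda$ and $\lambda$. Integration gives

$$\begin{aligned}\int(u(a,\theta)-p(\theta))\,d\pi&\le q(a)(a-\mu_\pi)-\lambda e\,(q(b)-q(a))+4\lambda|a-b|\\&\le(a-\mu_\pi)\big(q(b)-4|a-b|/\delta\big).\end{aligned}$$

Taking the infimum over $b$ proves (c). ∎

#### Proof of Proposition 1

We use that $H_\delta(z)$ increases in $|z|$ and satisfies

$$H_\delta(z+z')\le4H_\delta(z)+4H_\delta(z'),\qquad H_\delta(z)\le\min\{|z|,z^2/\delta\}.$$

The second inequality gives $H_\delta(z)\le\delta^{1-\alpha}|z|^\alpha$ for $1\le\alpha\le2$.

**Step 1: a linear equation for occupancy.** Define

$$\nu_t=\mathbb E[\theta\mid\mathcal S_t],\qquad \nu_t^+=\mathbb E[\theta\mid\mathcal S_t^+],\qquad \Delta_t'=\nu_t^+-\nu_t.$$

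Expand $\beta_t$ around $y_t$, and condition first on $\mathcal S_t^+$ and then on $\mathcal S_t$. This gives

$$\begin{aligned}X_t-x_t={}&c_1(y_t)(\nu_t-\mu_{t-1})+\partial_y\beta(y_t;\mu_{t-1})\,\mathbb E[Z_t\mid\mathcal S_t]\\&+O\big(\mathbb E[Z_t^2+|Z_t|\,|\nu_t^+-\mu_{t-1}|\mid\mathcal S_t]\big).\end{aligned}\tag{8}$$

Since $c_1(y_t)\ge1/K$, it follows that $|\nu_t-\mu_{t-1}|\le K(|X_t-x_t|+\mathbb E[|Z_t|\mid\mathcal S_t])$. By Lemma 1(c),

$$\mathbb E_{t-1}(\nu_t^+-\mu_{t-1})^2\le K\,\mathbb E_{t-1}[\Delta_t^2+\Delta_t'^2].$$

On $\mathcal F_t$-measurable variables, define the operator $P_t\xi=\mathbb E_t\big[\mathbb E[\xi\mid\mathcal S_t]\big]$. We have $Z_t=\mathbb E_t[G(X_t)-y_t]$ and $\mathbb E_t\nu_t=\mu_t-\mathbb E_t\Delta_t'$. Combining these identities with (2) and (8) gives

$$(I+\kappa_tP_t)Z_t=f_t:=g(x_t)c_1(y_t)(\Delta_t-\mathbb E_t\Delta_t')+\varepsilon_t,\tag{9}$$

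where $\mathbb E_{t-1}|\varepsilon_t|\le K\mathbb E_{t-1}[\Delta_t^2+\Delta_t'^2]$. Also $|f_t|\le K$, since $|Z_t|\le1$.

**Step 2: inverting the equation below exponent 2.** On $L^2$, the operator $P_t$ is self-adjoint and $0\le P_t\le I$. Hence $\|2P_t-I\|_2\le1$. On $L^1$, we have $\|2P_t-I\|_1\le3$. The Riesz–Thorin theorem gives

$$\|2P_t-I\|_\alpha\le3^{2/\alpha-1}\qquad(1\le\alpha\le2).$$

Write

$$I+\kappa_tP_t=(1+\kappa_t/2)\big(I+\omega_t(2P_t-I)\big),\qquad\omega_t=\frac{\kappa_t}{2+\kappa_t}\le\bar\omega<1.$$

Fix $\alpha\in(1,2)$, depending only on $(G,c_1,c_2,M)$, with $\bar\omega\,3^{2/\alpha-1}<1$. The Neumann series shows that $(I+\kappa_tP_t)^{-1}$ has norm at most $K$ on both $L^2$ and $L^\alpha$.

Let $B\in\mathcal F_{t-1}$ and $0<\delta\le M$. Multiplication by $\mathbb I_B$ commutes with $P_t$. Split $\mathbb I_Bf_t$ according to whether $|f_t|\le\delta$. Apply the $L^2$ bound to the small part and the $L^\alpha$ bound to the large part:

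$$\mathbb E[H_\delta(Z_t);B]\le K\delta^{-1}\mathbb E[f_t^2;B,|f_t|\le\delta]+K\delta^{1-\alpha}\mathbb E[|f_t|^\alpha;B,|f_t|>\delta].$$

On the small part, $f_t^2/\delta\le2H_\delta(f_t)$. On the large part, $|f_t|^\alpha\le K|f_t|\le2KH_\delta(f_t)$. Since $\delta\le M$, we obtain

$$\mathbb E[H_\delta(Z_t);B]\le K\delta^{1-\alpha}\,\mathbb E[H_\delta(f_t);B].\tag{10}$$

**Step 3: bounding the right side by information.** Let $\eta$ be binary entropy and $\mathrm{kl}$ binary relative entropy, both in natural logarithms. For a belief with distribution function $\Pi$, put $\operatorname{Ent}(\Pi)=\int_0^M\eta(\Pi(x))\,dx$.

Let $\Pi,\Pi'$ be the conditional distribution functions of $\theta$ given $\sigma$-fields $\mathcal G\subset\mathcal G'$. Define

$$W=\int_0^M|\Pi'-\Pi|\,dx,\qquad J=\int_0^M\mathrm{kl}(\Pi'(x)\,\|\,\Pi(x))\,dx.$$

Then

$$\mathbb E[J\mid\mathcal G]=\operatorname{Ent}(\Pi)-\mathbb E[\operatorname{Ent}(\Pi')\mid\mathcal G].\tag{11}$$

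The Hellinger bound

$$\mathrm{kl}(z'\|z)\ge(\sqrt{z'}-\sqrt z)^2+(\sqrt{1-z'}-\sqrt{1-z})^2$$

implies $(z'-z)^2\le2\,\mathrm{kl}(z'\|z)\min\{z+z',2-z-z'\}$. The minimum is at most $2\min\{z,1-z\}+|z'-z|$, and the same holds with $z$ and $z'$ exchanged. Cauchy–Schwarz therefore gives

$$W^2\le4J(D+W),\tag{12}$$

where $D$ may be the spread of either belief.

Let $(W_t,J_t)$ refer to $\mathcal F_{t-1}\subset\mathcal F_t$, and let $(W_t',J_t')$ refer to $\mathcal S_t\subset\mathcal S_t^+$. Since $|\Delta_t|\le W_t$ and $|\Delta_t'|\le W_t'$, (12) gives $\Delta_t^2\le8MJ_t$ and $\Delta_t'^2\le8MJ_t'$.

Spread is concave in the belief and $\mathcal F_t\subset\mathcal S_t^+$. So the agent's spread given $\mathcal S_t^+$ has $\mathcal F_t$-conditional mean at most $D_t$, and $D_t\le D_{t-1}+W_t$. Conditional Cauchy–Schwarz in (12) yields

$$(\mathbb E_tW_t')^2\le4\,\mathbb E_tJ_t'\,\big(D_{t-1}+W_t+\mathbb E_tW_t'\big).$$

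With $S_t=W_t+\mathbb E_tW_t'$, it follows that

$$S_t^2\le8(J_t+\mathbb E_tJ_t')(D_{t-1}+S_t).$$

Thus $H_\delta(S_t)\le8(J_t+\mathbb E_tJ_t')$ whenever $D_{t-1}\le\delta$. By (9), $|f_t|\le KS_t+|\varepsilon_t|$. Using (10), for every $B\in\mathcal F_{t-1}$ contained in $\{D_{t-1}\le\delta\}$,

$$\mathbb E[H_\delta(Z_t)+H_\delta(W_t);B]\le K\delta^{1-\alpha}\,\mathbb E[J_t+J_t';B].\tag{13}$$

**Step 4: summing over scales.** Let $\delta\le M/2$, and let $\tau$ be the first $k\ge0$ with $D_k\le\delta$. By concavity of $\eta$, the public belief at time $\tau$ has $\operatorname{Ent}\le M\eta(\delta/M)$.

On $\{\tau=k\}$, telescope (11) along each of the chains

$$\mathcal F_k\subset\mathcal F_{k+1}\subset\cdots,\qquad \mathcal F_k\subset\mathcal S_{k+1}\subset\mathcal S_{k+1}^+\subset\mathcal S_{k+2}\subset\cdots.$$

The second chain uses perfect recall. All expected entropy decrements are nonnegative, so

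$$\sum_t\mathbb E[J_t+J_t';D_{t-1}\le\delta]\le2M\eta(\delta/M).\tag{14}$$

For $j\ge1$, let $\delta_j=M2^{-j}$ and $B_{t,j}=\{\delta_j/2<D_{t-1}\le\delta_j\}$. On this event, $H_{D_{t-1}}\le2H_{\delta_j}$.

We always have $D_{t-1}\le M/2$. On $\{D_{t-1}=0\}$ the state is known, so $W_t=0$, and $Z_t=0$ by Lemma 1(c). Hence (13) and (14) bound the sum in the proposition by

$$K\sum_{j\ge1}2^{j(\alpha-1)}\eta(2^{-j})\le K\sum_{j\ge1}j\,2^{-j(2-\alpha)}.$$

This series converges because $\alpha<2$. ∎

#### Proof of Theorem 2

After dividing $h$ by $KL$, we may assume that $u$ is $1$-Lipschitz in each argument. Take $p$ and $q_\delta$ from Lemma 2, and put

$$a_t=\psi(Y_t),\qquad\Gamma_t=\int(u(a_t,\theta)-p(\theta))\,d\pi_t.$$

Then $\operatorname{Gain}_T=\sum_t\mathbb E\Gamma_t$.

Write $D=D_{t-1}$ and $N_t=|a_t-\mu_{t-1}|+W_t$. We have $|a_t-\mu_t|\le N_t\le K|Z_t|+W_t$. Define $Q_t=q_{D/4}(\mu_{t-1})$ if $D>0$, and $Q_t=0$ otherwise. This variable is $\mathcal F_{t-1}$-measurable and bounded by $3$. We claim that

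$$\Gamma_t\le Q_t(a_t-\mu_t)+24H_D(N_t).\tag{15}$$

Suppose first that $D>0$ and $N_t\le D/2$. Since $D\le\mu_{t-1}\le M-D$, we have $a_t\in[0,M]$. Also $D_t\ge D-W_t\ge D/2$. Lemma 2(b,c), with $\delta=D/4$, gives

$$\Gamma_t\le q_{D/4}(a_t)(a_t-\mu_t)\le Q_t(a_t-\mu_t)+16N_t^2/D.$$

Here $N_t^2/D\le\frac32H_D(N_t)$, so (15) holds.

In all other cases, $N_t\le3H_D(N_t)$. Lemma 2(a) gives

$$\Gamma_t\le|a_t-\mu_t|\le Q_t(a_t-\mu_t)+4N_t,$$

and (15) holds again.

Finally, $a_t-\mu_{t-1}=\psi'(y_t)Z_t+O(Z_t^2)$. By Lemma 1(c) and $\mathbb E_{t-1}\Delta_t=0$,

$$\mathbb E[Q_t(a_t-\mu_t)]\le K\,\mathbb E\Delta_t^2.$$

Summing (15) and applying Proposition 1 proves the theorem. ∎

#### Proof of Proposition 2

The planner privately simulates the given mechanism and its equilibrium. Each morning she announces the previous day's simulated remote mass. The actual remote mass is then $y_t=m(\mathbb E_{t-1}\theta_t)$, where the expectations refer to the simulated history.

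Let $\Pi_t^-$ and $\Pi_t^+$ be the distribution functions of $\theta_t$ given $\mathcal F_{t-1}$ and $\mathcal F_t$. Let $W_t$ be their $L^1$ distance. The proof of Lemma 1(c) concerns a single day, so it applies with $\Delta_t=\mathbb E_t\theta_t-\mathbb E_{t-1}\theta_t$, and $|\Delta_t|\le W_t$. We have

$$h(Y_t;\theta_t)-h(y_t;\theta_t)=\partial_yh(y_t;\theta_t)Z_t+O(LZ_t^2),$$
$$\big|(\mathbb E_t-\mathbb E_{t-1})\,\partial_yh(y_t;\theta_t)\big|\le LW_t.$$

By Lemma 1(c), the expected loss on day $t$ is at most $KL\,\mathbb EW_t^2$.

In the norm of $L^2[0,M]$,

$$\mathbb EW_t^2\le M\,\mathbb E\|\Pi_t^+-\Pi_t^-\|^2=M\,\mathbb E\big[\|\Pi_t^+\|^2-\|\Pi_t^-\|^2\big].$$

Moreover,

$$\|\Pi_t^+\|^2-\|\Pi_{t+1}^-\|^2\le2\int_0^M|\Pi_t^+-\Pi_{t+1}^-|\,dx\le2\,\mathbb E_t|\theta_{t+1}-\theta_t|.$$

Telescoping completes the proof. ∎

### A.4 Proofs for Sec. 5

#### Proof of Theorem 3

The history $\mathcal F_{t-1}$ is a signal about $\theta$, so $\mathbb Eh(y_t;\theta)\le V^*_{F,h}$. Lemma 1(a) and Cauchy–Schwarz give

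$$\operatorname{Gain}_T\le L\sum_t\mathbb E|Z_t|\le KL\sqrt T.$$

For the lower bound, put $n=\lceil2\sqrt T\rceil$ and $\sigma=1/(2n)$. Whenever the public probability $\mu$ of state $1$ is interior, the planner draws a signal that would move it to $\mu_\pm=\mu\pm\sigma$ with equal probabilities. Define $b$ by

$$2b=m(\mu_-)+\mu_+(1-b).$$

She shows the signal only to agents with $v<b$. Direct calculation gives

$$\frac b{1-b}=\mu_+-\frac{2\sigma}{2+\mu_-},$$

so $m(\mu_-)<b<m(\mu_+)$.

In equilibrium, the remote mass is $m(\mu_-)$ after the low signal and $b$ after the high signal. Indeed, the expected costs after the two signals are $m(\mu_-)<b$ and $\mu_+(1-b)>b$, which justifies the informed agents' choices. The average of these costs is $b$, so all uninformed agents attend.

Occupancy reveals the signal, so all agents begin the next day with the same belief. The planner's conditional expected utility is

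$$1-\mu+\frac{\sigma}{2+\mu_-}\ge1-\mu+\frac\sigma3.$$

Once the belief reaches $0$ or $1$, she stops and receives $1-\mu$ per day.

The belief is a martingale starting at $1/2$. By Kolmogorov's inequality, it reaches an endpoint within $T$ steps with probability at most $4T\sigma^2\le1/4$. Since $n\le3\sqrt T$, the gain is at least

$$\frac34\,T\,\frac\sigma3=\frac T{8n}\ge\frac{\sqrt T}{24}.\qquad∎$$

#### Proof of Proposition 3

Let $h(y)=\min\{1,|y/(1-y)-1|\}$. Then $h(m(\mu))=|\mu-1|$, so the static value is $\mathbb E|\theta-1|$.

Suppose the public belief puts probabilities $\epsilon,1-2\epsilon,\epsilon$ on the states $0,1,2$, with $\epsilon$ small. With $z=Y_t-1/2$, the quantity $\beta_t-1/2$ equals $-1/2$, $-z$ and $1/2-2z$ in the three states.

Label each message by a number $\ell$, intended to induce the cutoff $1/2+\ell$. Condition (1) has two requirements. The average label must equal $z$ in each aggregate outcome. The *excess* $\beta_t-1/2-\ell$ must have mean zero given each label.

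Put $\epsilon'=\epsilon-100\epsilon^2$. Let $A=(2/3+o(1))\epsilon$ solve

$$\tfrac34(1-2\epsilon)A=\epsilon'(1-24A)(1/2-2A).$$

The day is *quiet* with probability $1$ in state $1$, and with probability $\epsilon'/\epsilon$ in the other states. On a quiet day, a fair coin selects $z=\pm A$, and messages are assigned at random as follows.

- In state $1$, half the agents receive $0$ and half receive $2z$.
- In state $2$, a fraction $1-24A$ receives $2A$. In state $0$, that fraction receives $-2A$.
- In both outer states, the remaining fraction $24A$ is divided between $\pm1/8$ so that the average label is $z$. This is possible because $24A/8=3A$.

The mean excess vanishes for label $0$ by symmetry, and for labels $\pm2A$ by the choice of $A$. Quiet days contribute total excess $\mp e$ to labels $\pm1/8$, where

$$e=\epsilon'(11A-184A^2)=(22/3+o(1))\epsilon^2.$$

To cancel these contributions, use two further aggregate outcomes. With total probability $8e$, the state is $2$ and everyone receives $1/8$, with excess $1/8$. With total probability $8e/3$, the state is $0$ and everyone receives $-1/8$, with excess $-3/8$. Both probabilities are below $100\epsilon^2$ for small $\epsilon$. On all remaining non-quiet days, announce the state. This defines an equilibrium.

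A quiet day gives the planner expected utility at least $4A$. For small $\epsilon$, her expected utility is therefore at least $5\epsilon/2$, against the benchmark $2\epsilon$.

Every non-quiet day reveals the state through occupancy, after which the daily gain is zero. After a quiet day, the public belief has the same form, with parameter

$$\frac{\epsilon'}{1-200\epsilon^2}\in[\epsilon-100\epsilon^2,\ \epsilon].$$

Starting from a sufficiently small fixed $\epsilon_1$, the parameter on day $t$ thus satisfies $\epsilon_t\ge c'/t$ for some $c'>0$. All days are quiet with probability at least $\mathbb P(\theta=1)\ge1/2$. Hence

$$\operatorname{Gain}_T\ge\sum_{t\le T}\epsilon_t/4\ge c\log T.\qquad∎$$
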